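# The stopping rule of an exact penalty method for weak linear bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The exact penalty algorithm of Zheng, Wan, Sun and Zhang raises its parameter until the penalized response is optimal for the follower. This rule can accept a non-optimal decision. For problems with bounded feasible sets, we determine when it can be trusted. The algorithm is correct for almost all objectives of the leader if and only if the union of the normal cones at the follower's optimal vertices is the same at all vertices of the epigraph of the follower's value function. With one leader variable, this condition forces the value function to have at most $q$ affine pieces, where $q$ counts the follower's constraints other than sign constraints. The bound is sharp, and it makes the problem polynomially solvable. The same bound holds for every bounded linear program with one right-hand side parameter whose non-optimal vertices stay uniformly away from the optimal value. Finally, deciding whether the algorithm is correct on a given instance is $\Pi_2^p$-complete, and predicting the parity of the returned value is $\Delta_3^p$-complete, even with one leader variable.

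**Keywords** Weak linear bilevel programming · Exact penalty · Parametric linear programming · Polynomial hierarchy

**Mathematics Subject Classification** 90C05 · 90C26 · 90C31 · 90C60

## 1 Introduction

The subject of this paper is the weak, or pessimistic, linear bilevel problem

$$\min_{x\in X} f(x),\qquad f(x)=c_1^Tx+\max_{y\in\Psi(x)}d_1^Ty, \tag{1}$$

in which $\Psi(x)$ is the solution set of

$$\varphi(x)=\min_{y\in Y(x)}d_2^Ty,\qquad Y(x)=\{y\in R^m\mid Ax+By\le b,\ y\ge0\}. \tag{2}$$

The leader has $n$ variables, $B$ has $q$ rows, and $X$ and all $Y(x)$, $x\in X$, are nonempty polytopes. We call $(X,A,B,b,d_2)$ the *follower* and $(c_1,d_1)$ the *leader's objective*.

Building on Aboussoror and Mansouri [1], Zheng, Wan, Sun and Zhang [14] replace $f$ by

$$f_k(x)=c_1^Tx+k\varphi(x)+\max_{y\in Y(x)}(d_1-kd_2)^Ty, \tag{3}$$

which equals $f$ for large $k$. Their algorithm minimizes $f_k$ for increasing $k$. It stops when the inner maximizer in (3) belongs to $\Psi(x)$, and declares $x$ optimal.

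For optimistic problems [2], a rule of this kind is valid at global minimizers, because the penalized problem is a relaxation. Here, however, $f_k\ge f$. The rule shows that the penalty is exact at the current point, while better points may still be overvalued. It can even accept the leader's worst decision (Example 1).

We therefore ask: *for which followers does the algorithm stop at a solution?* Call a follower *reliable* if the algorithm is correct for almost all objectives of the leader. We prove the following.

- Reliability is equivalent to the constancy of one cone over the vertices of the epigraph of $\varphi$. An unreliable follower makes the algorithm fail on an open set of objectives (Theorem 1).
- If $n=1$, a reliable follower has a value function with at most $q$ pieces, and this is sharp. Problem (1) is then polynomially solvable (Theorem 2 and Corollary 1).
- The same bound holds on every segment of $X$ if the non-optimal vertices of (2) stay uniformly away from the optimal value (Theorem 3). The exactness proof in [14] tacitly assumes this.
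- Suppose that responses are unique and every $Y(x)$ has interior points. For fixed $n$, reliability can then be tested, and reliable instances solved, in polynomial time. If no two constraint normals have the same direction, reliability turns (1) into a linear program (Theorem 4).
- For one given objective, correctness of the algorithm is $\Pi_2^p$-complete and the parity of the returned value is $\Delta_3^p$-complete, already for $n=1$ (Theorem 5).

These results should be compared with the general case. A linear program with one parameter can have exponentially many pieces [11], and Sugishita and Carvalho [13] showed that (1) is NP-hard for $n=1$. Thus, with one leader variable, the algorithm is reliable only on a polynomially solvable subclass of an NP-hard problem.

Other penalty schemes have needed correction, for optimistic bilevel problems [3] and for two-stage robust optimization [9]. Kleinert et al. [7] proved that natural ways of validating a big-$M$ are not polynomial unless P = NP. Those works do not treat the present rule, and we know of no earlier characterization of its validity or of the bound in Theorem 2. The penalty (3) itself is sound, and a later bilinear reformulation of (1) is given in [15].

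Section 2 recalls the method. Section 3 contains the structural results, Sect. 4 treats individual instances, and Sect. 5 concludes.

## 2 Penalty method

We keep the hypotheses of [14].

**Assumptions**

(A1) The sets $Y(x)$, $x\in X$, are nonempty and lie in a common compact set.

(A2) $X$ is a nonempty polytope.

In statements on complexity, the data are rational and $X$ is given by inequalities.

Including the sign constraints, write

$$Y(x)=\{y\mid a_i^Ty\le h_i(x),\ i=1,\dots,q+m\},$$

with $h_i$ affine. By (A1), the $a_i$ positively span $R^m$. Put $H(x,e)=\max_{y\in Y(x)}e^Ty$. By duality, $H(\cdot,e)$ is concave and piecewise affine, and $\varphi$ is convex and piecewise affine.

For $k>0$, consider the disjoint bilinear program

$$\begin{aligned}\min_{x,y,u}\ & c_1^Tx+kd_2^Ty+(b-Ax)^Tu\\ \text{s.t. }\ & x\in X,\quad y\in Y(x),\\ & u\ge0,\quad B^Tu\ge d_1-kd_2.\end{aligned} \tag{4}$$

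Minimizing over $y$ and $u$ leaves $f_k(x)$. Denote the optimal values of (4) and (1) by $F(k)$ and $f^*$. The method of [14] reads as follows.

**Algorithm 1**

Step 0. Fix $k_1>0$ and $\lambda>0$, and put $i=1$.

Step 1. Obtain a minimizer $x^i$ of $f_{k_i}$ over $X$ from (4).

Step 2. Find a maximizer $z^i$ of $(d_1-k_id_2)^Ty$ over $Y(x^i)$.

Step 3. If $z^i\in\Psi(x^i)$, return $x^i$. Otherwise put $k_{i+1}=k_i+\lambda$, increase $i$ and repeat from Step 1.

A *run* is an execution with any choices in Steps 1 and 2. The follower is *reliable* if, for Lebesgue-almost all $(c_1,d_1)$, every run returns a solution of (1).

The test in Step 3 is governed by the cone

$$N(x)=\{e\in R^m\mid e^Ty \text{ attains its maximum over } Y(x)\text{ at a point of }\Psi(x)\}.$$

It is the union of the normal cones of $Y(x)$ at the vertices that lie in $\Psi(x)$. These cones are full-dimensional, so $N(x)$ is the closure of its interior. It need not be convex.

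An *edge direction* is a nonzero vector orthogonal to $m-1$ linearly independent $a_i$. Up to scaling there are finitely many, and each edge of each $Y(x)$ is parallel to one. Call $e$ *generic* if it is orthogonal to none of them. A generic $e$ has a unique maximizer over every $Y(x)$.

Part (b) of the next lemma is the classical exactness of small perturbations of a linear program [10]; see also [1, 13].

**Lemma 1** (a) *$f_k(x)$ is nonincreasing in $k$, and $f_k(x)\ge f(x)$. Equality holds if and only if $d_1-kd_2\in N(x)$.*

(b) *There is $\bar k$, computable in polynomial time for rational data, such that for all $k>\bar k$ and $x\in X$, every maximizer in* (3) *lies in $\Psi(x)$.*

*Proof* The values $f_k(x)$ and $f(x)$ are the maxima of

$$c_1^Tx+d_1^Ty-k\big(d_2^Ty-\varphi(x)\big)$$

over $Y(x)$ and over $\Psi(x)$, respectively. This gives (a).

Let $\bar k\ge0$ bound all ratios $d_1^Tg/d_2^Tg$, where $g$ is an edge direction with $d_2^Tg\ne0$. Cramer's rule gives such a bound of polynomial size. A vertex outside $\Psi(x)$ has an edge $g$ with $d_2^Tg<0$. For $k>\bar k$ we get $(d_1-kd_2)^Tg>0$, so this vertex is not a maximizer. □

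Hence every run terminates, and a run that stops in iteration $i$ returns the value $f(x^i)=F(k_i)$.

Let $P=\{(x,t)\mid x\in X,\ t\ge\varphi(x)\}$. We call $x$ a *knot* if $(x,\varphi(x))$ is a vertex of $P$. The knots are finite in number, include the vertices of $X$, and do not depend on the leader's objective. For $n=1$ they are the end points of $X$ and the breakpoints of $\varphi$.

**Lemma 2** *Each $f_k$, and also $f$, attains its minimum at a knot. If only one knot minimizes $f_k$, then it is the only minimizer of $f_k$ over $X$.*

*Proof* For $x\in X$, the point $(x,\varphi(x))$ lies in a bounded face of $P$. It is therefore a convex combination, with weights $\mu_j>0$, of points $(x_j,\varphi(x_j))$ with $x_j$ knots. Concavity of $H(\cdot,d_1-kd_2)$ gives $f_k(x)\ge\sum_j\mu_jf_k(x_j)$. Both claims on $f_k$ follow, and $f=f_k$ for $k>\bar k$. □

## 3 Main results

We begin with the characterization. It shows in particular that reliability does not depend on $k_1$ or $\lambda$.

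**Theorem 1** *Under* (A1) *and* (A2), *the follower is reliable if and only if $N(x)$ is the same for all knots $x$. More precisely:*

(a) *If these cones coincide, then for every leader's objective, every run that stops at a knot returns a solution.*

(b) *Otherwise, there is a nonempty open set of leader's objectives for which every run stops in the first iteration at a non-optimal point.*

*Proof* (a) Suppose that a run stops at the knot $x^i$. Then $d_1-k_id_2$ lies in $N(x^i)$, and hence in $N(x)$ for every knot $x$. By Lemma 1, $f_{k_i}=f$ at all knots. Lemma 2 gives $F(k_i)=f^*$.

For fixed $d_1$, the vectors $c_1$ for which two knots have the same value of some $f_{k_i}$ lie in countably many hyperplanes. For all other $c_1$, every iterate is a knot by Lemma 2. Fubini's theorem shows that the follower is reliable.

(b) Each cone $N(x)$ is the closure of its interior. So there is a generic $e$ that belongs to $N(x)$ for some knots but not for all. The vertices and bounded edges of $P$ form a connected graph. Hence there are adjacent knots $x'$ and $x''$ with $e\in N(x')$ and $e\notin N(x'')$. Put

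$$\delta=H(x'',e)-\max_{y\in\Psi(x'')}e^Ty>0,\qquad k=k_1.$$

The edge joining these knots is bounded, so a linear function exposing it has a positive coefficient on $t$. Thus there is $\bar c$ such that $\bar c^Tx+k\varphi(x)$ has the same value at $x'$ and $x''$, and a larger value at every other knot. Choose $\hat c$ with

$$\hat c^T(x''-x')+H(x'',e)-H(x',e)=\delta/2.$$

For $\varepsilon>0$, let $c_1=\bar c+\varepsilon\hat c$ and $d_1=kd_2+\varepsilon e$. Then

$$f_k(x)=\bar c^Tx+k\varphi(x)+\varepsilon\big[\hat c^Tx+H(x,e)\big].$$

In particular, $f_k(x'')=f_k(x')+\varepsilon\delta/2$. For small $\varepsilon$, Lemma 2 shows that $x'$ is the only minimizer of $f_k$. The unique maximizer of $e$ over $Y(x')$ lies in $\Psi(x')$, so every run returns $x'$. However,

$$f(x'')=f_k(x'')-\varepsilon\delta=f(x')-\varepsilon\delta/2.$$

The failure rests on finitely many strict inequalities: $x'$ beats the other knots for $f_k$, one vertex of $Y(x')$ beats the others for $d_1-kd_2$, and $f(x'')<f(x')$. Both sides of each are continuous in $(c_1,d_1)$, so the failure persists in a neighbourhood. □

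The condition of Theorem 1 allows $\Psi(x)$ to change its dimension and its combinatorial type. Nevertheless, it limits the value function severely.

**Theorem 2** *Assume* (A1) *and* (A2). *Let $L\subseteq X$ be a segment, and suppose that $N(x)$ is the same at the end points of $L$ and at all breakpoints of $\varphi|_L$. Then $\varphi|_L$ has at most $q$ affine pieces. For every $q\ge1$, the bound is attained by a reliable follower with $n=m=1$.*

*Proof* Order $L$ linearly, and let $x_0<x_1<\dots<x_r$ be its end points and breakpoints. Denote the common cone by $N$. Since (A1) forces $q\ge1$, we may assume $r\ge2$. Then $d_2\neq0$.

By duality,

$$-\varphi(x)=\min\Big\{\sum_iu_ih_i(x)\ \Big|\ u\ge0,\ \sum_iu_ia_i=-d_2\Big\}.$$

Let $u^j$ be optimal at the midpoint of $[x_{j-1},x_j]$, and let $\sigma_j\neq\emptyset$ be its support. The function $\varphi(x)+\sum_iu_i^jh_i(x)$ is nonnegative and convex on $L$. It vanishes exactly on $[x_{j-1},x_j]$, because this is a maximal interval on which $\varphi$ is affine.

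Call an index set $\tau$ *active at $x$* if some point of $Y(x)$ satisfies all constraints in $\tau$ with equality. The empty set is always active. We need three facts.

(i) The points of $L$ at which $\tau$ is active form an interval. This follows by taking convex combinations.

(ii) The constraints in $\sigma_j$ are tight on all of $\Psi(x_j)$, and $\sigma_j$ is not active at $x_l$ for $l>j$. Both statements follow from complementary slackness, since $u^j$ is optimal at $x_j$ and not at $x_l$.

(iii) If $\tau\subseteq\sigma_j$ is active at $x_l$, where $l>j$, then so is $\tau\cup\sigma_l$. To see this, put $e=\sum_{i\in\tau}a_i$. By (ii), $e\in N(x_j)=N(x_l)$. Since $\tau$ is active at $x_l$, the maximizers of $e$ over $Y(x_l)$ are exactly the points at which $\tau$ is tight. One of them lies in $\Psi(x_l)$, where $\sigma_l$ is tight as well.

We claim that *each $\sigma_j$ has an element that belongs to no later $\sigma_l$.* This is trivial for $j=r$. For $j<r$, put $\tau_j=\sigma_j$. For $l=j+1,\dots,r$, let $\tau_l$ be an inclusion-minimal subset of $\tau_{l-1}$ that is not active at $x_l$.

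Such a subset exists because $\tau_{l-1}$ itself is not active at $x_l$. For $l=j+1$ this is (ii). For larger $l$, the set $\tau_{l-1}$ is active at $x_j$ but not at $x_{l-1}$, and (i) applies.

Suppose that $i\in\tau_l\cap\sigma_l$. By minimality, $\tau_l\setminus\{i\}$ is active at $x_l$. Then (iii) makes $\tau_l$ active at $x_l$, a contradiction. Hence the nonempty set $\tau_r\subseteq\sigma_j$ is disjoint from $\sigma_{j+1},\dots,\sigma_r$. This proves the claim.

Next, *some index belongs to no $\sigma_j$.* If $i\in\sigma_j$, then $a_i$ is maximized on all of $\Psi(x_j)$, so $N+ta_i\subseteq N$ for $t\ge0$. If every index occurred, then $N=R^m$, since the $a_i$ positively span $R^m$. In particular $d_2\in N(x_1)$, so $d_2^Ty=\varphi(x_1)$ on all of $Y(x_1)$. But $x_1$ is a breakpoint. The appropriate convex combination of optimal responses at $x_0$ and $x_2$ lies in $Y(x_1)$ and has a value greater than $\varphi(x_1)$. This is a contradiction.

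Finally, choose a strictly positive $u^0$ with $\sum_iu_i^0a_i=0$. Each of $u^0,u^1,\dots,u^r$ has a nonzero coordinate at which all later vectors vanish. So these $r+1$ vectors are linearly independent. They lie in the space

$$\Big\{u\in R^{q+m}\ \Big|\ \sum_iu_ia_i\text{ is a multiple of }d_2\Big\},$$

whose dimension is $q+1$. Therefore $r\le q$.

For sharpness, take $X=[0,q]$ and minimize $y\ge0$ subject to $y\le q^2$ and $y\ge jx-j(j+1)/2$ for $j=1,\dots,q-1$. Then $N(x)=(-\infty,0]$ for all $x$, and $\varphi$ has breakpoints at $1,\dots,q-1$. □

**Corollary 1** *Assume* (A1), (A2) *and $n=1$. If the follower is reliable, then for every leader's objective, problem* (1) *can be solved in polynomial time by $O(q)$ linear programs.*

*Proof* By Theorems 1 and 2, $\varphi$ has at most $q$ pieces. The method of Eisner and Severance [5] finds all $r$ pieces of a convex piecewise affine function on an interval with $O(r)$ evaluations of the function and a supporting line. Here basic dual solutions supply these lines, so all numbers have polynomial size. It remains to evaluate $f$ at the knots and apply Lemma 2. □

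The cones $N(x)$ are also related to the gap between the best and second-best vertices,

$$\gamma=\inf\{d_2^Ty-\varphi(x)\mid x\in X,\ y\text{ is a vertex of }Y(x),\ y\notin\Psi(x)\},$$

where $\inf\emptyset=+\infty$.

**Theorem 3** *Under* (A1) *and* (A2), *$\gamma>0$ if and only if $N(x)$ is the same for all $x\in X$. In that case the follower is reliable, and $\varphi$ has at most $q$ pieces on every segment in $X$.*

*Proof* For generic $e$, let $z_e(x)$ be the maximizer of $e$ over $Y(x)$. It is continuous in $x$, by uniqueness, compactness and the continuity of $H(\cdot,e)$. So the function

$$\pi_e(x)=d_2^Tz_e(x)-\varphi(x)$$

is continuous and nonnegative. It vanishes exactly when $e\in N(x)$.

The map $z_e$ depends only on the signs of $e$ on the edge directions, so there are finitely many functions $\pi_e$. Every vertex of $Y(x)$ has the form $z_e(x)$. Thus $\gamma$ is the infimum of the positive values of these functions.

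Since $X$ is compact and connected, $\gamma>0$ if and only if each $\pi_e$ vanishes everywhere or nowhere. This says that all $N(x)$ contain the same generic vectors. Each $N(x)$ is the closure of its generic vectors, so the equivalence follows. Theorems 1 and 2 give the rest. □

*Remark 1* The proof of Theorem 3 in [14] divides by a constant $g_1$, which is $-\gamma$. It therefore needs $\gamma>0$, a hypothesis that also makes the stopping rule reliable. The statement proved there is true without this hypothesis, by Lemma 1.

For several leader variables, we obtain a polynomial algorithm under one more assumption.

(A3) For every $x\in X$, the set $Y(x)$ has interior points and $\Psi(x)$ is a single point.

**Theorem 4** *Assume* (A1)–(A3).

(a) *If the follower is reliable and no two nonzero $a_i$ are positive multiples of each other, then the response is an affine function of $x$. Hence* (1) *is a linear program.*

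(b) *For each fixed $n$, a polynomial-time algorithm decides whether the follower is reliable and, if so, solves* (1).

*Proof* Let $y(x)$ be the response. By (A3), $N(x)$ is the pointed cone generated by the normals of the constraints tight at $y(x)$, and $-d_2$ lies in its interior. Let $N$ be this cone at one vertex of $X$.

Choose $m$ linearly independent extreme rays of $N$ whose conic hull contains $-d_2$. Let $I_l$ be the set of indices whose nonzero normals lie on the $l$-th ray. Rescale the constraints so that the normals within each $I_l$ are equal. For a set $J$ with one index from each $I_l$, let $y_J(x)$ be the affine map that makes the constraints in $J$ tight. Whenever $y_J(x)$ is feasible, it is optimal.

Suppose that the follower is reliable. At every knot $N(x)=N$, so each extreme ray of $N$ contains the normal of a tight constraint. Consequently,

$$y(x)=y_J(x)\quad\text{if $x$ is a knot and $J$ picks a least }h_i(x)\text{ from each }I_l. \tag{5}$$

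(a) Here there is only one choice of $J$. By (5), $y_J(x)$ is feasible at the vertices of $X$, and hence on all of $X$. It is therefore the response everywhere.

(b) For fixed $n$, the hyperplanes $h_i(x)=h_{i'}(x)$ with $i,i'$ in a common $I_l$ cut $X$ into polynomially many closed cells. On each cell $Z$, one set $J$ picks least values throughout. The function $\varphi$ is affine on the polytope

$$Z'=\{x\in Z\mid y_J(x)\in Y(x)\}.$$

If the follower is reliable, then by (5) each knot lies in some $Z'$. It is a vertex of $Z'$, since otherwise $(x,\varphi(x))$ would not be extreme in $P$.

Compute the vertices $x$ of all the $Z'$. Let $P'\subseteq P$ be the convex hull of the points $(x,\varphi(x))$, plus the upward vertical ray. In fixed dimension, the vertices and an inequality description of $P'$ are computable in polynomial time. One linear program per inequality decides whether $P=P'$.

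If $P\ne P'$, the follower is unreliable. If $P=P'$, we know all knots. We then compare the finitely generated cones $N(x)$ by linear programming, and evaluate $f$ at the knots. □

*Remark 2* For $m\ge2$ and almost all $(B,d_2)$, responses are unique and no two normals are parallel. For such data, if all $Y(x)$ have interior points, the algorithm can be reliable only when (1) is a linear program.

## 4 The algorithm on individual instances

An unreliable follower still gives the right answer for some objectives. We now show that these objectives are hard to recognize. We use the classes $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$, its complementary class $\Pi_2^p$, and $\Delta_3^p=\mathrm P^{\Sigma_2^p}$.

Two completeness results are needed. Let $\Phi(\xi,\eta)$ be a Boolean formula, with $\xi$ read as a binary integer.

- Deciding whether $\exists\xi\,\forall\eta\,\Phi(\xi,\eta)$ holds is $\Sigma_2^p$-complete [12].
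- Given that it holds, deciding whether the least such $\xi$ is even is $\Delta_3^p$-complete [8]. This is usually stated for the greatest $\xi$; negating the variables gives our form.

In the next lemma, the simulation of Boolean gates by a follower goes back to Jeroslow [6]. The extraction of digits from one leader variable follows an idea of [13]. What we add is control of $f_k$ for all $k\ge1$ at once.

**Lemma 3** *Let a Boolean circuit compute integers $0\le\alpha(t),\beta(t)<2^\ell$ from the digits of $t\in\{0,\dots,2^s-1\}$. One can construct in polynomial time an instance with $X=[0,2^s-1]$ that satisfies* (A1)–(A3) *and has the following properties for all $k\ge1$. Every minimizer of $f_k$ is an integer, and at integers $t$,*

$$f(t)=\alpha(t),\qquad f_k(t)=\alpha(t)+\max\{0,\beta(t)-7k\}.$$

*The test in Step 3 succeeds at $t$ if $\beta(t)<7k$, and fails if $\beta(t)>7k$.*

*Proof* Put $r_s=x$, and for $i=s-1,\dots,0$ put

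$$\zeta_i=\min\{1,\max\{0,r_{i+1}-2^i+1\}\},\qquad r_i=r_{i+1}-2^i\zeta_i.$$

By induction $0\le r_i\le2^i-1$, so $x=\sum_i2^i\zeta_i$. For integer $x$, the $\zeta_i$ are its digits. Hence

$$\rho(x)=\sum_i\min\{\zeta_i,1-\zeta_i\}$$

vanishes exactly at the integers.

Evaluate the circuit at $\zeta$, using the minimum for AND and subtraction from 1 for NOT. Denote the output digits by $\alpha_i(x),\beta_i(x)\in[0,1]$, $0\le i<\ell$. If $t$ is obtained by rounding the $\zeta_i$, then each output at $x$ is within $\rho(x)$ of its value at $t$.

The whole computation can be written as

$$\hat y_j(x)=\max\{0,G_j(x,\hat y_1(x),\dots,\hat y_{j-1}(x))\},\qquad j=1,\dots,\nu,$$

where $\nu$ is polynomial and the $G_j$ are affine with integer coefficients bounded in absolute value by some $C\ge1$ of polynomial size. We may assume that $\rho$ and all $\alpha_i,\beta_i$ occur among the $\hat y_j$, with indices $[\rho],[\alpha_i],[\beta_i]$. Let $W$ be an integer of polynomial size that exceeds all $\hat y_j$ on $X$.

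The follower has nonnegative variables $y_1,\dots,y_\nu,w,w_0,\dots,w_{\ell-1}$ and the constraints

$$G_j(x,y)\le y_j\le W,\qquad w_i\le w\le1,\qquad w_i\le y_{[\beta_i]}.$$

Raising the $y_j$ slightly, in order, and taking $w=1/2$ and small $w_i>0$ gives an interior point. Put $M=2^{\ell+1}$ and $\omega_j=(2C+1)^{\nu-j}$. The objectives of the follower and the leader are, respectively,

$$(2M+1)\sum_j\omega_jy_j+7w\qquad\text{and}\qquad\sum_i2^i\big(y_{[\alpha_i]}+w_i\big)+My_{[\rho]}.$$

For a feasible point, let $D_j=y_j-\hat y_j(x)$. Then $D_j\ge-C\sum_{i<j}|D_i|$, and so $D_j\ge|D_j|-2C\sum_{i<j}|D_i|$. Since $\omega_j-2C\sum_{l>j}\omega_l=1$, we obtain

$$\sum_j\omega_jD_j\ge\|D\|_1.$$

Thus the unique response is $y=\hat y(x)$, $w=w_i=0$, and $f(t)=\alpha(t)$ at integers.

Now replace $y$ by $\hat y(x)$ and $w_i$ by $\min\{w_i,\beta_i(x)\}$. The leader's objective decreases by at most $2M\|D\|_1$, and the follower's by at least $(2M+1)\|D\|_1$. For $k\ge1$, every maximizer in (3) therefore has $y=\hat y(x)$, and

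$$f_k(x)=\sum_i2^i\alpha_i(x)+M\rho(x)+\max_{0\le w\le1}\Big\{\sum_i2^i\min\{w,\beta_i(x)\}-7kw\Big\}.$$

At an integer $t$, the expression in braces is $(\beta(t)-7k)w$. This gives the formula for $f_k(t)$ and the claim on the test. For general $x$, rounding gives

$$f_k(x)\ge f_k(t)+\big(M-2(2^\ell-1)\big)\rho(x)=f_k(t)+2\rho(x).$$

So all minimizers are integers. □

**Theorem 5** *Let the input be a rational instance satisfying* (A1) *and* (A2), *together with rational $k_1,\lambda>0$.*

(a) *Deciding whether every run of Algorithm 1 returns a solution is $\Pi_2^p$-complete.*

(b) *Deciding whether the largest value that a run can return is an odd integer is $\Delta_3^p$-complete.*

*Both problems remain hard when $n=1$, $k_1=\lambda=1$,* (A3) *holds, and all runs return the same value.*

*Proof* We first prove membership. Problem (4) has a solution at a pair of vertices of its two polyhedra. So $F(k)$ has polynomial size and can be computed by binary search with an NP oracle. The same holds for $f^*=F(\bar k+1)$.

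Call $i$ a *stopping index* if there are $x\in X$ and $z\in\Psi(x)$ such that $z$ maximizes $d_1-k_id_2$ over $Y(x)$ and $c_1^Tx+d_1^Tz\le F(k_i)$. This says exactly that a run which reaches iteration $i$ can stop there. Once $F(k_i)$ is known, the condition is in NP. Indeed, guess constraints that are tight at $z$, check that their normals generate both $-d_2$ and $d_1-k_id_2$, and solve the remaining linear system.

By Lemma 1, only indices $i\le2+\bar k/\lambda$ matter, and these have polynomial size. Every run reaches the least stopping index $i_0$. Since $F$ is nonincreasing, the largest value returned is $F(k_{i_0})$. Hence some run fails if and only if some stopping index has $F(k_i)>f^*$. This is a $\Sigma_2^p$ condition. Moreover, binary search with a $\Sigma_2^p$ oracle finds $i_0$.

For hardness, let $\Phi(\xi,\eta)$ be given, with $0\le\xi<Q$ and $Q$ a power of two. Let $t$ encode a pair $(j,\eta)$ with $1\le j\le2Q$. Call the pair *true* if $j=2Q$, or if $j\le Q$ and $\Phi(j-1,\eta)$ holds. Apply Lemma 3 with

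$$(\alpha,\beta)=\begin{cases}(3(2Q-j)+2,\ 7j-1)&\text{for a true pair},\\ (3(2Q-j),\ 7j+1)&\text{for a false pair}.\end{cases}$$

Then $f^*=2$.

Fix $k\in\{1,\dots,2Q\}$ and consider $f_k(t)-3(2Q-k)$.

- For $j=k$, it equals 2 at a true pair and 1 at a false pair.
- For $j<k$, it is at least $3(k-j)\ge3$.
- For $j>k$, it is at least $4(j-k)-1\ge3$.

So iteration $k$ selects a false pair with $j=k$ if there is one, and then the test fails. Otherwise it selects a true pair with $j=k$, and the test succeeds.

Every run therefore stops at the least $j^*$ for which all pairs $(j^*,\eta)$ are true, and returns the value $3(2Q-j^*)+2$. This value is optimal if and only if $\exists\xi\,\forall\eta\,\Phi$ is false, which proves (a). If that sentence is true, then $j^*-1$ is the least such $\xi$. The returned value is odd exactly when $j^*-1$ is even, which proves (b). □

*Remark 3* The optimal value $f^*$ can be computed in polynomial time with an NP oracle. The value returned by Algorithm 1 cannot, unless the polynomial hierarchy collapses. Judging an algorithm by the problems its execution can solve is an idea we take from Disser and Skutella [4].

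We end with two examples. Both use $k_1=\lambda=10$, as in [14].

*Example 1* Let $X=[0,1]$, $Y(x)=[0,x]$, $d_2=1$, $c_1=-1$ and $d_1=12$. Then $f(x)=-x$ and $f_{10}(x)=x$. Every run stops at $x=0$, the unique maximizer of $f$. Here $N(0)=R$ and $N(1)=(-\infty,0]$.

*Example 2* The two test problems of [14] fall on opposite sides of Theorem 1. In both, $X=\{x\in R^2\mid x\ge0,\ x_1+x_2\le10\}$.

The first follower maximizes $y_1+y_2$ over $y\ge0$ with $y_1+y_2\le20+x_1-x_2$. Its cone is $\{e\mid\max\{e_1,e_2\}\ge0\}$ for every $x$, so it is reliable.

With $s=x_1+x_2$, the second follower minimizes $-10(y_1+y_2+y_3+y_4)$ over $y\ge0$ subject to

$$y_1+y_2+y_3+y_4\le10-s,\qquad y_4-y_1\le0.8s,\qquad y_2+y_4\le4x_2.$$

We have $N(x)=R^4$ when $s=10$, but $d_2\notin N(0)$. So this follower is unreliable. The answer reported in [14] is right for the objective used there. However, for $c_1=-101(1,1)^T$ and $d_1=-102(1,1,1,1)^T$,

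$$f(x)=-1020+s,\qquad f_{10}(x)=-1000-s.$$

Every run stops with $s=10$, again at a worst decision for the leader.

## 5 Conclusion

On bounded problems, the stopping rule of [14] is valid for almost all objectives exactly when the cone $N(x)$ is constant over the knots. With one leader variable, this leaves at most $q$ pieces in the follower's value function. With any fixed number of leader variables, it makes the problem polynomial under (A3). For other followers, a single solution of (4) with $k>\bar k$ remains a correct method.

We do not know whether reliability implies polynomial solvability for fixed $n\ge2$ without (A3). Theorem 2 controls $\varphi$ only along segments, so this case seems to need a different counting argument.

## References

1. Aboussoror, A., Mansouri, A.: Weak linear bilevel programming problems: existence of solutions via a penalty method. J. Math. Anal. Appl. **304**, 399–408 (2005)
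2. Anandalingam, G., White, D.J.: A solution method for the linear static Stackelberg problem using penalty functions. IEEE Trans. Autom. Control **35**, 1170–1173 (1990)
3. Campelo, M., Dantas, S., Scheimberg, S.: A note on a penalty function approach for solving bilevel linear programs. J. Glob. Optim. **16**, 245–255 (2000)
4. Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. ACM Trans. Algorithms **15**, Article 5 (2019)
5. Eisner, M.J., Severance, D.G.: Mathematical techniques for efficient record segmentation in large shared databases. J. ACM **23**, 619–635 (1976)
6. Jeroslow, R.G.: The polynomial hierarchy and a simple model for competitive analysis. Math. Program. **32**, 146–164 (1985)
7. Kleinert, T., Labbé, M., Plein, F., Schmidt, M.: There's no free lunch: on the hardness of choosing a correct big-M in bilevel optimization. Oper. Res. **68**, 1716–1721 (2020)
8. Krentel, M.W.: Generalizations of Opt P to the polynomial hierarchy. Theor. Comput. Sci. **97**, 183–198 (1992)
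9. Lefebvre, H., Subramanyam, A.: Correction to: A Lagrangian dual method for two-stage robust optimization with binary uncertainties. arXiv:2411.04307
10. Mangasarian, O.L., Meyer, R.R.: Nonlinear perturbation of linear programs. SIAM J. Control Optim. **17**, 745–752 (1979)
11. Murty, K.G.: Computational complexity of parametric linear programming. Math. Program. **19**, 213–219 (1980)
12. Stockmeyer, L.J.: The polynomial-time hierarchy. Theor. Comput. Sci. **3**, 1–22 (1976)
13. Sugishita, N., Carvalho, M.: Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126
14. Zheng, Y., Wan, Z., Sun, K., Zhang, T.: An exact penalty method for weak linear bilevel programming problem. J. Appl. Math. Comput. **42**, 41–49 (2013)
15. Zheng, Y., Zhang, G., Zhang, Z., Lu, J.: A reducibility method for the weak linear bilevel programming problems and a case study in principal-agent. Inf. Sci. **454–455**, 46–58 (2018)
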